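\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\title{Posterior contraction rates for drift estimation with a single moving sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study non-parametric estimation of the drift in the linear stochastic heat equation when the state is measured at one moving point. For a sensor path of Hurst index $H\in(0,1]$ we derive posterior contraction rates that are uniform in the level of the measurement noise, together with matching minimax lower bounds. At a fixed noise level, one sensor attains the rate known for noisy observation of the whole field. With exact measurements the stationary approximation fails, and the model error alone makes the problem ill-posed. The degree of ill-posedness is then an explicit function of $H$, which jumps at $H=3/4$. The lower bounds also hold for sensors that are steered by the data.
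\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the recovery of the drift function $f^\ast$ in the stochastic heat equation
\begin{equation}\label{eq:SHE}
\dd u_s=\partial_x^2u_s\,\dd s+f^\ast\dd s+\gamma^{1/2}\dd w_s,\qquad u_0=0,
\end{equation}
on $\Omega=(0,\pi)$ with Dirichlet boundary conditions. Here $w$ is a cylindrical Wiener process and $\gamma>0$. The data come from a single sensor that travels along a known path $z_s\in[0,\pi]$ and records
\begin{equation}\label{eq:obs}
\dd y_s=u_s(z_s)\,\dd s+\rho^{1/2}\dd v_s,\qquad 0\le s\le t.
\end{equation}
The scalar Brownian motion $v$ is independent of $w$, and $\rho\in[0,1]$. Exact measurements, $\rho=0$, are allowed.

\cite{RR20} treat (\ref{eq:SHE}) when the whole field is observed in white noise of fixed strength. For a Gaussian prior of regularity $\alpha$ and a drift of regularity $\beta$ they obtain the rate $t^{-\min\{\alpha,\beta\}/(2\alpha+5)}$. This is the case $p=2$ of
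\begin{equation}\label{eq:rate_p}
t^{-\min\{\alpha,\beta\}/(2\alpha+2p+1)},
\end{equation}
the rate for an inverse problem with degree of ill-posedness $p$ \citep{KVZ11}. Their explanation is a separation of time scales: the state can be replaced by its stationary mean, and the model error drops out of the rate. Exact observation of the whole field corresponds to $p=0$. See \cite{Yan} for Bayesian results with exactly observed states.

We ask how much of this survives if only one point is seen at a time. For fixed $\rho>0$ we find $p=2$ again. For $\rho=0$ the stationary approximation would predict exact recovery after one sweep of the domain. In fact (\ref{eq:rate_p}) holds with a positive $p$ that depends on the roughness of the path. If the sensor follows a reflected fractional Brownian motion of index $H$, where $H=1$ stands for motion at unit speed, then
\begin{equation}\label{eq:p}
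p=p(H):=\begin{cases}
H, & 0<H\le 1/2,\\
1-\frac{1}{4H}, & 1/2<H\le 3/4,\\
2-\frac{3}{4H}, & 3/4<H\le 1.
\end{cases}
\end{equation}
For $\alpha=\beta$ the resulting rate is minimax optimal, and no other path of the same regularity does better. Thus the best rate for a sensor of bounded speed is $t^{-\beta/(2\beta+7/2)}$, while a Brownian sensor achieves $t^{-\beta/(2\beta+2)}$. At $H=3/4$ the value of $p$ jumps from $2/3$ to $1$. The reason is that, for $H\le3/4$, the small oscillations of the path make the sensor sensitive to the spatial derivative of the field as well as to its value. Our results are uniform in $\rho$ and so describe the entire passage from $p(H)$ to $p=2$.

Inference for SPDEs from local measurements at a fixed location was introduced by \cite{AR21}, who estimate the diffusivity as the spatial resolution increases. Mobile sensors are well established in sampling theory and in experimental design. See, for example, \cite{Uc05,UV12}. Sensor paths for linear Bayesian inverse problems are optimised numerically in \cite{ALWL25,NABA26}, and a deterministic parabolic source problem with moving observations is studied in \cite{GZZ26}. We are not aware of earlier contraction rates or minimax rates for (\ref{eq:SHE})--(\ref{eq:obs}). The mechanism behind the jump has a qualitative elliptic precedent in \cite{PR03}, where the values of the Whittle field on a sufficiently irregular curve are shown to determine its germ along the curve.

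A moving point sensor couples all Fourier modes, so the Kalman--Bucy equations cannot be analysed one mode at a time. We work instead with a variational formula for the Fisher information. It is bounded from below by local affine approximation and a matrix concentration inequality, and from above by a parabolic version of Whitney's extension construction \citep[Chapter VI]{St70}.

Section \ref{sec:math} fixes the setting, and Section \ref{sec:stat} contains the variational formula. The information bounds and the contraction rates (Theorem \ref{thm:upper}) are derived in Section \ref{sec:main}. Section \ref{sec:opt} proves optimality (Theorem \ref{thm:lower}), and Section \ref{sec:concl} offers conclusions. Two Sobolev inequalities are collected in the Appendix.

\section{Mathematical problem formulation}\label{sec:math}

Let $A=-\partial_x^2$ with Dirichlet conditions, $e_k(x)=(2/\pi)^{1/2}\sin(kx)$, and $\|f\|_\beta^2=\sum_{k\ge1}k^{2\beta}\langle f,e_k\rangle^2$. The $L^2$-norm is written $\|\cdot\|$. For $H<1$ let $B^H$ be a standard fractional Brownian motion, and put $B^1_s=s$.

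\begin{assumption}\label{ass}
Fix $\alpha,\beta,\gamma>0$, $H\in(0,1]$ and $a\in(0,\pi/2)$.
\begin{enumerate}
\item[(i)] The prior is ${\rm N}(0,\Sigma_0)$ with $\Sigma_0e_k=k^{-2\alpha-1}e_k$.
\item[(ii)] The true drift belongs to $\mathcal S^\beta:=\{f:\|f\|_\beta\le1,\ \operatorname{supp}f\subset[a,\pi-a]\}$.
\item[(iii)] The sensor position is $z_s=\operatorname{dist}(\xi_s,2\pi\mathbb Z)$, where $\xi_s=\xi_0+B^H_s$ and $\xi_0$ is uniform on $[0,2\pi]$. The variables $\xi_0,B^H,w,v$ are independent.
\end{enumerate}
\end{assumption}

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,\gamma,H,a$. They never depend on $t$, $\rho$, $f^\ast$ or a wave number.

We condition on the path. The pair $(w,v)$ defines a white noise on $\mathbb H=L^2((0,t)\times\Omega)\oplus L^2(0,t)$, and a drift $f$ shifts this noise by $(\gamma^{-1/2}f,0)$. Each $y_s$ is the shifted noise tested against an element of $\mathbb H$. Let $P$ be the orthogonal projection onto the closed span of these elements. Then observing $y$ is equivalent to observing $\mathcal Gf:=P(\gamma^{-1/2}f,0)$ in white noise on the range of $P$. We call $\mathcal I_t=\mathcal G^\ast\mathcal G$ the information operator and write $\mathcal I_t(f)=\|\mathcal Gf\|^2$.

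By Gaussian conjugacy \citep[Proposition 3.1]{KVZ11}, the posterior $\pi_t$ of the drift is Gaussian with covariance
\begin{equation}
\Sigma_t=(\Sigma_0^{-1}+\mathcal I_t)^{-1}.
\end{equation}
Under the true drift, its mean has expectation $\Sigma_t\mathcal I_tf^\ast$ and covariance $\Sigma_t\mathcal I_t\Sigma_t\le\Sigma_t$. Hence
\begin{equation}\label{eq:risk}
\E\left[\int\|f-f^\ast\|^2\,\pi_t(\dd f)\,\Big|\,\xi\right]\le2\tr\Sigma_t+\|(I-\Sigma_t\mathcal I_t)f^\ast\|^2.
\end{equation}

The information about wave number $k\ge1$ will turn out to grow like $t/\varepsilon(k)$, with the effective noise level
\begin{equation}\label{eq:eps}
\varepsilon(k):=\rho k^4+k^{2p(H)}+\varepsilon_1(k),\qquad
\varepsilon_1(k):=\begin{cases}
\rho^{1-4H/3}k^2,&1/2<H<3/4,\\
k^2/\log\bigl(2+\frac1{\rho k^2}\bigr),&H=3/4,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
For $\rho=0$ we set $\varepsilon_1=0$. The function $\varepsilon$ is continuous and increasing, and $1\le\varepsilon(k)\le4k^4$. For $t\ge4$ we can therefore define the cut-off $K=K_t(\alpha)$ by
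\begin{equation}\label{eq:K}
K^{2\alpha+1}\varepsilon(K)=t.
\end{equation}
It satisfies $(t/4)^{1/(2\alpha+5)}\le K\le t^{1/(2\alpha+1)}$.

\section{Reduction to a stationary signal}\label{sec:stat}

In this section $z$ is any continuous path. For a bounded time interval $J$, let $\mathcal W_J$ be the space of $h\in L^2(J\times\Omega)$ that vanish at $x=0,\pi$ and for which
\[
g_h:=\bigl(|\partial_sh|^2+|\partial_x^2h|^2\bigr)^{1/2}
\]
is square integrable. With the norm $\|g_h\|$, this space embeds into the continuous functions on the closed rectangle. Put $\mathcal L=\partial_s-\partial_x^2$. For a drift $f$, let $m=A^{-1}f$ be the stationary mean of the state and $\bar u_s=(I-e^{-sA})m$ its actual mean.

The number $\mathcal I_t(f)$ is the least squared norm of an element of $\mathbb H$ that has the same effect on the data as $f$. Writing the first component of this element as $\gamma^{-1/2}\mathcal Lh$ gives
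\begin{equation}\label{eq:info}
\mathcal I_t(f)=\min_{h\in\mathcal W_{[0,t]},\,h(0,\cdot)=0}\left\{\frac1\gamma\|\mathcal Lh\|^2+\frac1\rho\int_0^t|(h-\bar u)(s,z_s)|^2\dd s\right\}.
\end{equation}
For $\rho=0$, here and below, the second term is read as the constraint that the integral vanishes. We compare (\ref{eq:info}) with
\begin{equation}\label{eq:Q}
Q_J(f):=\inf_{h\in\mathcal W_J}\mathcal C_J(h),\qquad
\mathcal C_J(h):=\int_{J\times\Omega}g_h^2+\frac1\rho\int_J|h(s,z_s)-m(z_s)|^2\dd s.
\end{equation}
This is a quadratic form in $f$, and it is superadditive over disjoint intervals. The choice $h=m$ shows that $Q_J(f)\le|J|\,\|f\|^2$.

\begin{lemma}\label{lem:local}
For $t\ge1$ we have $Q_{[0,t]}(f)\lesssim\mathcal I_t(f)+\|f\|^2$. Conversely, for $h\in\mathcal W_{[0,t]}$ the functional in (\ref{eq:info}), evaluated at
\begin{equation}\label{eq:htilde}
\tilde h=\bar u+\min\{s,1\}(h-m),
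\end{equation}
is $\lesssim\mathcal C_{[0,t]}(h)+\|f\|^2$. In particular, $\mathcal I_t(f)\lesssim Q_{[0,t]}(f)+\|f\|^2$.
\end{lemma}

\begin{proof}
Integration by parts gives $\|\mathcal Lh\|^2=\|g_h\|^2+\|\partial_xh(t,\cdot)\|^2-\|\partial_xh(0,\cdot)\|^2$ on $\mathcal W_{[0,t]}$. If $h$ is admissible in (\ref{eq:info}), then $h_1=h+e^{-sA}m$ satisfies $h_1-m=h-\bar u$ and $\mathcal Lh_1=\mathcal Lh$. Hence $\|g_{h_1}\|^2\le\|\mathcal Lh\|^2+\|m'\|^2$, and the first claim follows. For the second, $|\tilde h-\bar u|\le|h-m|$ and
\[
\mathcal L\tilde h=\min\{s,1\}\mathcal Lh+1_{s<1}\bigl((1-s)f+h-m\bigr).
\]
It remains to use $\|h\|\le\|\partial_x^2h\|$ and $\|m\|\le\|f\|$.
\end{proof}

\begin{remark}
The stationary approximation amounts to choosing $h=0$ in (\ref{eq:Q}). This choice also shows why the sensor has to move. If $z_s\equiv z_0$ and $m(z_0)=0$, then $\mathcal I_t(f)$ stays bounded as $t\to\infty$.
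\end{remark}

\section{Time-dependent drift estimation along the path}\label{sec:main}

We bound the information from below in Section \ref{sec:single} and from above in Section \ref{sec:hide}. The first bound controls the posterior spread, and the two together control the bias.

\subsection{Analysis of the single-mode problem}\label{sec:single}

It is convenient to pass to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. For complex $f\in L^2(\mathbb T)$ of mean zero, let $m$ be the mean-zero solution of $-m''=f$. Define the Hermitian form $\widetilde Q_J(f)$ as in (\ref{eq:Q}), with $h$ periodic, $\mathbb T$ in place of $\Omega$, and $\xi$ in place of $z$. It is again superadditive and bounded by $|J|\,\|f\|^2$. Odd extension of $f$ and $h$ gives
\begin{equation}\label{eq:odd}
\widetilde Q_J(f)\le2Q_J(f),\qquad f\in L^2(\Omega).
\end{equation}

Let $\lambda\ge1$. We call an interval $J$ \emph{regular} if
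\begin{equation}\label{eq:regular}
\osc_J\xi\le\lambda|J|^H\quad\text{and}\quad|\{s\in J:\xi_s\in S\}|\le\lambda|J|^{1-H}|S|\ \text{ for all Borel }S\subset\mathbb R.
\end{equation}
By self-similarity and stationarity of the increments, the probability $\delta(\lambda)$ that $J$ is not regular does not depend on $J$. Fractional Brownian motion has a jointly continuous local time \citep{Be73,GH80}, so $\delta(\lambda)\to0$ as $\lambda\to\infty$. For $H=1$ every interval is regular. In this subsection constants may also depend on $\lambda$.

\begin{lemma}\label{lem:single}
Let $K\ge1$. Put $\tau=K^{-2}$ if $H\le1/2$ and $\tau=(\lambda K)^{-1/H}$ otherwise. For every interval $J$ of length $\tau$, with probability at least $1-5\delta(\lambda)$,
\[
\widetilde Q_J(e^{ik\cdot})\gtrsim\tau/\varepsilon(K)\qquad\text{for all integers }k\text{ with }1\le|k|\le K.
\]
\end{lemma}

The proof occupies the rest of this subsection. Since $\widetilde Q_J$ is non-increasing in $\rho$ and $\varepsilon(K)$ is continuous at $\rho=0$, we may assume $\rho>0$. Suppose that $J$ is regular. Fix $k$ and a periodic $h$, regarded as a function on $J\times\mathbb R$, and write
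\[
m(x)=k^{-2}e^{ikx},\qquad\eta(s)=h(s,\xi_s)-m(\xi_s),\qquad\mathcal C=\int_{J\times\mathbb T}g_h^2+\frac1\rho\int_J|\eta|^2.
\]
We have to show that $\tau\lesssim\varepsilon(K)\mathcal C$. The tool is the approximation of $h$ on a rectangle $D$ by an affine function $\ell_D(x)$ with slope $b_D$. See (\ref{eq:A1}) and (\ref{eq:A2}) in the Appendix.

\subsubsection{The small-$H$ case}
Let $H\le1/2$, and let $\mu$ be the occupation measure of $\xi$ on $J$. Cover $\xi(J)$ by at most $2\lambda\tau^HK$ adjacent cells $S$ of length $1/K$. Call a cell heavy if $\mu(S)\ge\tau^{1-H}/(4\lambda K)$. The heavy cells carry mass at least $\tau/2$.

On each cell, $\operatorname{Re}(cm'')\ge1/2$ for some constant $c$ of modulus one. A second divided difference then shows that $|\{x\in S:|m-\ell|\le\theta^2\}|\lesssim\theta$ for every affine $\ell$ and every $\theta>0$. Take $\theta$ to be a small multiple of $1/K$. By (\ref{eq:regular}), this set carries at most half of the mass of a heavy cell. Together with (\ref{eq:A1}), this gives for heavy $S$
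\[
K^{-4}\mu(S)\lesssim\int_S|m-\ell_{J\times S}|^2\dd\mu\lesssim\int_J1_{\xi_s\in S}|\eta|^2\dd s+\mu(S)\,\tau^{1/2}\int_{J\times S}g_h^2.
\]
Here $\mu(S)\tau^{1/2}\le\lambda\tau^{2-H}$, and the cells have total length at most $2\lambda$. Summation yields $\tau K^{-4}\lesssim(\rho+K^{2H-4})\mathcal C$, as required.

\subsubsection{The large-$H$ case}
We begin with three facts that hold for all $H>1/2$.

First, let $J'\subset J$ be regular, and let $S'$ be the $|J'|^{1/2}$-neighbourhood of $\xi(J')$. Then $|S'|\le3\lambda|J'|^{1/2}$, so the Appendix applies to $D(J'):=J'\times S'\subset D(J)$. We write $\ell_{J'}$ and $b_{J'}$ for the corresponding affine function and its slope.

Second, by (\ref{eq:regular}) the path spends at most a quarter of $J'$ within distance $|J'|^H/(8\lambda)$ of any given point. Hence
\begin{equation}\label{eq:spread}
\frac1{|U|}\int_U\int_U|\xi_s-\xi_r|^2\,\dd s\,\dd r\gtrsim|J'|^{1+2H}\qquad\text{for }U\subset J',\ |U|\ge|J'|/2.
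\end{equation}

Third, $|k|\osc_J\xi\le1$, so $|e^{ik\xi_s}-e^{ik\xi_r}|\ge|k||\xi_s-\xi_r|/2$ on $J$. Thus (\ref{eq:spread}) implies
\begin{equation}\label{eq:spread2}
\inf_{b\in\mathbb C}\int_U|e^{ik\xi_s}-b|^2\dd s\gtrsim k^2\tau^{1+2H}\qquad\text{for }U\subset J,\ |U|\ge\tau/2.
\end{equation}

Now let $H>3/4$. By periodicity, $\tau|b_J|^2\le\int_J\sup_x|\partial_xh|^2\dd s\lesssim\mathcal C$. The function $\ell_J(\xi_s)$ differs from a constant by at most $\lambda\tau^H|b_J|$. Therefore (\ref{eq:spread2}) and (\ref{eq:A1}) give
\[
\tau K^{-4}\lesssim\inf_{b\in\mathbb C}\int_J|m(\xi_s)-b|^2\dd s\lesssim(\rho+\tau^{3/2}+\tau^{2H})\,\mathcal C.
\]
Since $\tau^{2H}\le\tau^{3/2}\le K^{-3/(2H)}$, this is the claim.

\subsubsection{The intermediate case}
Let $1/2<H\le3/4$. We show that $h$ has to match the slope of $m$ along the path. At level $j$, divide $J$ into intervals $J'$ of length $\sigma_j=4^{-j}\tau$. Call the level good if at least half of them are regular. By Markov's inequality, a level fails to be good with probability at most $2\delta(\lambda)$. Put
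\[
W_j(s,x)=\bigl(|x-\xi_s|/\sigma_j^{1/2}\bigr)^{1/8}\,1\bigl\{|x-\xi_s|\le2\lambda\sigma_j^{1/2}\bigr\},\qquad E_j=\int_{D(J)}g_h^2W_j.
\]
The series $\sum_jW_j$ is geometric and uniformly bounded. Hence
\begin{equation}\label{eq:sumE}
\sum_jE_j\lesssim\mathcal C.
\end{equation}

Let $J'$ be a regular interval of level $j$, and let $r\in J'$. Since $|m''|=1$, we have on $J'$
\[
(m-\ell_{J'})(\xi_s)=(m-\ell_{J'})(\xi_r)+(m'(\xi_r)-b_{J'})(\xi_s-\xi_r)+\mathcal O(\sigma_j^{2H}).
\]
Using (\ref{eq:spread}) and the weighted form of (\ref{eq:A1}), we obtain
\begin{equation}\label{eq:slope}
\sigma_j^{1+2H}|m'(\xi_r)-b_{J'}|^2\lesssim\int_{J'}|\eta|^2+\sigma_j^{3/2}\int_{D(J')}g_h^2W_j+\sigma_j^{1+4H}.
\end{equation}
Moreover, $b_{J'}$ is the average of $\partial_xh$ over $D(J')\subset D(J)$. So (\ref{eq:A2}) gives
\begin{equation}\label{eq:slopes}
\sum_{J'\text{ regular}}\sigma_j|b_{J'}-b_J|^2\lesssim\tau^{1/2}\mathcal C.
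\end{equation}
Suppose that level $j$ is good, and let $U$ be the union of its regular intervals. Average (\ref{eq:slope}) over $r\in J'$, divide by $\sigma_j^{2H}$ and sum over these intervals. With (\ref{eq:spread2}) and (\ref{eq:slopes}) we find
\[
\tau^{1+2H}\lesssim\int_U|m'(\xi_r)-b_J|^2\dd r\lesssim(\tau^{1/2}+\rho\sigma_j^{-2H})\,\mathcal C+\sigma_j^{3/2-2H}E_j+\tau\sigma_j^{2H}.
\]
The last term can be absorbed into the left-hand side if $j\ge j_0$, where $j_0$ depends only on $\lambda$ and $H$. Every good level $j\ge j_0$ thus satisfies
\begin{equation}\label{eq:level}
\tau K^{-2}\lesssim\bigl(K^{-1/(2H)}+\rho\sigma_j^{-2H}\bigr)\mathcal C+\sigma_j^{3/2-2H}E_j.
\end{equation}

Let $j_1$ be the least $j\ge j_0$ with $\sigma_j\le\rho^{2/3}$. Then $\rho\sigma_{j_1}^{-2H}\lesssim\rho K^2+\rho^{1-4H/3}$. If $H<3/4$ and level $j_1$ is good, (\ref{eq:level}) and (\ref{eq:sumE}) give $\tau\lesssim\varepsilon(K)\mathcal C$.

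If $H=3/4$ we use all levels from $j_0$ to $j_1$. Their number is $n\gtrsim\log(2+1/(\rho K^2))$. With probability at least $1-4\delta(\lambda)$, at least half of them are good. Average (\ref{eq:level}) over the good ones, and use (\ref{eq:sumE}) and $\sum_{j\le j_1}\rho\sigma_j^{-3/2}\lesssim1+\rho K^2$. The result is
\[
\tau K^{-2}\lesssim\bigl(K^{-2/3}+\rho K^2+1/n\bigr)\mathcal C.
\]
None of the events used depends on $k$ or $h$. This completes the proof of Lemma \ref{lem:single}. \qed

\subsection{Hiding a drift in the model error}\label{sec:hide}

We now construct cheap competitors in (\ref{eq:Q}). With Section \ref{sec:opt} in mind we allow any continuous random path $z$, taken to be constant at negative times, that has a \emph{modulus of order $H$}. By this we mean a possibly random function $\omega$ of intervals, increasing under inclusion, with
\begin{equation}\label{eq:modulus}
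\osc_Jz\le\omega(J),\qquad\E\,\omega(J)^7\le L^7|J|^{7H}.
\end{equation}
Constants may depend on $L$. Under Assumption \ref{ass} we take $\omega(J)=\osc_J\xi$. For $k\ge1$ and $m\in C_c^2(\Omega)$, set
\[
m^\sharp(x):=\sup_{x'}\frac{k^2|m(x')|+k|m'(x')|+|m''(x')|}{1+k|x-x'|}.
\]

\begin{lemma}\label{lem:hide}
Assume (\ref{eq:modulus}), and let $k\ge1$. There is a random measure $\nu$ on $[0,\pi]$ with $\E\,\nu([0,\pi])\lesssim t/\varepsilon(k)$ and the following property. For each $m\in C^2$ supported in $[a/2,\pi-a/2]$ there is $h\in\mathcal W_{[0,t]}$ with
\[
\mathcal C_{[0,t]}(h)\le\int(m^\sharp)^2\dd\nu.
\]
Under Assumption \ref{ass}(iii), $\E\,\nu(\dd x)\lesssim(t/\varepsilon(k))\,\dd x$. If $\omega$ is deterministic, then $\nu([0,\pi])\lesssim t/\varepsilon(k)$ surely, and $h(s,\cdot)$ depends only on the path up to time $s$.
\end{lemma}

\begin{proof}
The construction depends on which of the three terms in (\ref{eq:eps}) is largest. If it is $\rho k^4$, take $h=0$ and $\nu=(\rho k^4)^{-1}\int_0^t\delta_{z_s}\dd s$.

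Otherwise let $\tau_j=4^{-j}k^{-\min\{2,1/H\}}$ for $j\ge0$, and put
\[
\Theta_j(s)=1+\tau_j^{-H}\omega([s-4\tau_j,s+\tau_j]),\qquad R_j(s)=2\Theta_j(s)\,\tau_j^{\min\{H,1/2\}}.
\]
Then $\E\,\Theta_j(s)^7\lesssim1$. Fix a probability density $\varphi\in C_c^\infty(0,1)$ and write $\varphi_\tau=\tau^{-1}\varphi(\cdot/\tau)$. Fix also $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $[a/2,\pi-a/2]$. Define
\[
\chi_j(s,x)=\psi(x)\iint\varphi_{\tau_j}(s-r)\,\varphi_{\sqrt{\tau_j}}(x-x')\,1\bigl\{|x'-z_r|\le\sqrt{\tau_j}+\omega([r,r+\tau_j])\bigr\}\,\dd x'\dd r.
\]
This function takes values in $[0,1]$, equals $\psi(z_s)$ at $x=z_s$, and vanishes for $|x-z_s|>R_j(s)$. Furthermore,
\begin{equation}\label{eq:chi}
|\partial_s\chi_j|+|\partial_x\chi_j|^2+|\partial_x^2\chi_j|\lesssim\tau_j^{-1}1\{|x-z_s|\le R_j(s)\}.
\end{equation}

If $H\le1/2$, take $h=\chi_0m$. It agrees with $m$ on the path, and $g_h\lesssim m^\sharp(x)1\{|x-z_s|\le R_0(s)\}$. So we may take $\nu(\dd x)=C\int_0^t1\{|x-z_s|\le R_0(s)\}\dd s\,\dd x$. Its expected mass is $\lesssim tk^{-2H}$.

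Now let $H>1/2$, so that $\tau_0^H=1/k$. Let $T_r(x)$ be the Taylor polynomial of $m$ at $z_r$, of a degree $d\in\{0,1\}$ to be chosen. For $n\le\infty$ put
\[
T^j(s,x)=\int\varphi_{\tau_j}(s-r)T_r(x)\,\dd r,\qquad h_j=\chi_j(T^j-T^{j-1}),\qquad h=\sum_{j=0}^nh_j,
\]
with $T^{-1}=0$. For finite $n$ the sum telescopes on the path to $\psi(z_s)T^n(s,z_s)$.

Let $s-4\tau_j\le r\le s$ and $|x-z_s|\le R_j(s)$. Then $|z_r-z_s|\le\Theta_j\tau_j^H$, and $k^2|m|+k|m'|+|m''|\le\Theta_jm^\sharp(z_s)$ between $z_r$ and $z_s$. The derivative of the Taylor polynomial with respect to its base point $x'$ is $m'(x')$ if $d=0$ and $m''(x')(x-x')$ if $d=1$. It follows that
\begin{equation}\label{eq:taylor}
|T_r-T_s|+\tau_j^{1/2}|\partial_x(T_r-T_s)|\lesssim\Theta_j^3\,\tau_jG_j\,m^\sharp(z_s),\qquad
G_j:=\begin{cases}k^{-1}\tau_j^{H-1},&d=0,\\ \tau_j^{H-1/2},&d=1.\end{cases}
\end{equation}
For $j=0$ the same bound holds with $T_r$ in place of $T_r-T_s$, because $k^{-1}=\tau_0^H\le\tau_0^{1/2}$. We may subtract $T_s$ under the integrals defining $T^j-T^{j-1}$, $j\ge1$, and $\partial_sT^j$. Hence (\ref{eq:chi}) and (\ref{eq:taylor}) give
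\[
g_{h_j}\lesssim\Theta_j^3G_j\,m^\sharp(z_s)\,1\{|x-z_s|\le2\Theta_j\tau_j^{1/2}\}.
\]
Expanding $(\sum_jg_{h_j})^2$ and using $\psi m=m$, we obtain $\mathcal C_{[0,t]}(h)\le\int_0^tm^\sharp(z_s)^2Z_s\,\dd s$ with
\[
Z_s=C\sum_{j\le l\le n}\Theta_j^3\Theta_l^4G_jG_l\tau_l^{1/2}+C\rho^{-1}\Theta_n^6\tau_n^2G_n^2.
\]
The last term is absent for $n=\infty$. Indeed, whenever $\int_0^tZ_s\dd s<\infty$ the series converges in $\mathcal W_{[0,t]}$, hence uniformly, and its sum equals $m$ on the path. We set $\nu=\int_0^tZ_s\delta_{z_s}\dd s$. Since $G_l\tau_l^{1/2}$ decreases geometrically, H\"older's inequality yields
\[
\E Z_s\lesssim\sum_{j\le n}G_j^2\tau_j^{1/2},\qquad\text{provided that }n=\infty\text{ or }\tau_n\le\rho^{2/3}.
\]
There are three cases.
\begin{itemize}
\item If $k^{2p}$ is the largest term and $H>3/4$, take $d=0$ and $n=\infty$. The sum is $k^{-2}\sum_j\tau_j^{2H-3/2}\asymp k^{-4+3/(2H)}$.
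\item If $k^{2p}$ is the largest term and $H\le3/4$, take $d=1$ and $n=\infty$. The sum is $\sum_j\tau_j^{2H-1/2}\asymp k^{-2+1/(2H)}$.
\item If $\varepsilon_1(k)$ is the largest term, take $d=0$ and the least $n$ with $\tau_n\le\rho^{2/3}$. For $H=3/4$ the sum is $(n+1)k^{-2}\lesssim1/\varepsilon_1(k)$. For $H<3/4$, the inequality $\varepsilon_1(k)\ge\rho k^4$ means $\tau_0\ge\rho^{2/3}$. So $\tau_n\asymp\rho^{2/3}$, and the sum is $\asymp k^{-2}\tau_n^{2H-3/2}\asymp1/\varepsilon_1(k)$.
\end{itemize}

Under Assumption \ref{ass}(iii), $z_s$ is uniform on $[0,\pi]$ and independent of $B^H$, and hence of all $\Theta_j$. This gives the bound on $\E\,\nu(\dd x)$ in every case. If $\omega$ is deterministic, so are the $\Theta_j$, and $\chi_j$ and $T^j$ involve only past positions.
\end{proof}

\subsection{Asymptotic rates for the stochastic heat equation}

From now on $K=K_t(\alpha)$. Lemma \ref{lem:single} concerns only the diagonal of the information operator. We first turn it into an operator inequality.

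\begin{lemma}\label{lem:cov}
For each $\delta_0>0$ there are $C$ and $t_0$ such that, for $t\ge t_0$ and $\rho\in[0,1]$, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:cov}
\|\Sigma_t\|\le CK^{-2\alpha-1},\qquad\tr\Sigma_t\le CK^{-2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda$ with $20\delta(\lambda)\le\delta_0$. Let $V$ be the space of mean-zero trigonometric polynomials of degree at most $t$, and let $\Pi$ be the projection onto the frequencies $|k|\le K$. We claim that, for some $\Lambda\asymp K^{2\alpha+1}$ and with the required probability,
\begin{equation}\label{eq:claim}
\widetilde Q_{[0,t]}+\Lambda(I-\Pi)\ge\Lambda/2\qquad\text{on }V.
\end{equation}
Adding a constant $\theta$ to the path replaces $\widetilde Q_J(f)$ by $\widetilde Q_J(f(\cdot+\theta))$. This leaves $\widetilde Q_J(e^{ik\cdot})$ unchanged, and for $f=\sum_k\hat f_ke^{ik\cdot}$ we have
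\begin{equation}\label{eq:rot}
\frac1{2\pi}\int_0^{2\pi}\widetilde Q_J(f(\cdot+\theta))\,\dd\theta=\sum_k|\hat f_k|^2\,\widetilde Q_J(e^{ik\cdot}).
\end{equation}
For $H=1$ a shift in time is such a rotation. Since $\widetilde Q_{[0,t]}\ge\tau^{-1}\int_0^{t-\tau}\widetilde Q_{[s,s+\tau]}\dd s$, the claim then follows from (\ref{eq:rot}), Lemma \ref{lem:single} and (\ref{eq:K}).

Let $H<1$, and put $J_l=[3l+1,3l+2]$ for $0\le l<\lfloor t/3\rfloor$. Each $J_l$ contains $\lfloor1/\tau\rfloor$ disjoint intervals of length $\tau$. By Markov's inequality, with probability at least $1-10\delta(\lambda)$ at least half of all these intervals satisfy the conclusion of Lemma \ref{lem:single}. In that case
\begin{equation}\label{eq:diag}
\sum_l\widetilde Q_{J_l}(e^{ik\cdot})\ge c\,t/\varepsilon(K)=cK^{2\alpha+1},\qquad1\le|k|\le K.
\end{equation}

Next we extract independent rotations from the path. For a finite sum $X=\sum_jc_jB^H_{s_j}$, the spectral representation reads
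\[
\operatorname{Var}X=c_H\int_{\mathbb R}\Bigl|\sum_jc_j(e^{iqs_j}-1)\Bigr|^2|q|^{-2H-1}\dd q.
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_jc_jF(s_j)\Bigr|^2\lesssim(\|F\|^2+\|F''\|^2)\operatorname{Var}X\qquad\text{for }F\in C_c^\infty(0,\infty).
\]
Take $F_0\in C_c^\infty(0,3)$ equal to one on $[1,2]$, and let $F_l=F_0(\cdot-3l)$. Optimising over linear combinations of the $F_l$ gives $\sum_l|\sum_jc_jF_l(s_j)|^2\le c_0^{-2}\operatorname{Var}X$ for some $c_0>0$. Thus the covariance of $B^H$ minus $c_0^2\sum_lF_l\otimes F_l$ is positive semi-definite. We may therefore realise the path as
\[
\xi=\zeta+c_0\sum_lN_lF_l,
\]
where the $N_l$ are independent standard normal variables that are independent of the continuous process $\zeta$.

The event (\ref{eq:diag}) is determined by $\zeta$. Given $\zeta$, the forms $\widetilde Q_{J_l}$ on $V$ are independent positive semi-definite matrices of norm at most one. The density of $c_0N_l$ modulo $2\pi$ is bounded below. So on (\ref{eq:diag}), the identity (\ref{eq:rot}) gives $\sum_l\E[\widetilde Q_{J_l}|\zeta]\ge\Lambda\Pi$ with a deterministic $\Lambda\asymp K^{2\alpha+1}$.

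We use the matrix Chernoff inequality \citep[Theorem 1.1]{Tr12}. If $X_l$ are independent positive semi-definite $n\times n$ matrices with $\|X_l\|\le1$ and $\sum_l\E X_l\ge\Lambda$, then $\sum_lX_l\ge\Lambda/2$ except with probability at most $ne^{-\Lambda/8}$. Apply this to the $\widetilde Q_{J_l}$ together with $\Lambda(I-\Pi)$, split into deterministic summands of norm at most one. Since $\dim V\le2t$ and $2te^{-\Lambda/8}\to0$ uniformly in $\rho$, the claim (\ref{eq:claim}) follows.

Finally, let $f\in L^2(\Omega)$, and let $f_V$ be its projection onto the modes $k\le t$. Then
\[
Q_{[0,t]}(f_V)\le2Q_{[0,t]}(f)+2t\|f-f_V\|^2.
\]
Both $t\|f-f_V\|^2$ and $K^{2\alpha+1}\|(I-\Pi)f\|^2$ are at most $\|f\|_{\alpha+1/2}^2$. Hence (\ref{eq:claim}), (\ref{eq:odd}) and Lemma \ref{lem:local} give
\[
K^{2\alpha+1}\|f\|^2\lesssim\mathcal I_t(f)+\|f\|_{\alpha+1/2}^2.
\]
The right-hand side is the quadratic form of $\Sigma_t^{-1}$. So $\Sigma_t$ is dominated by a multiple of the diagonal operator with entries $\max\{k,K\}^{-2\alpha-1}$, which implies (\ref{eq:cov}).
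\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and put
\[
\phi_t=K_t(\alpha)^{-\min\{\alpha,\beta\}},
\]
with $K_t(\alpha)$ defined by (\ref{eq:eps}) and (\ref{eq:K}). Then, for every $M_t\to\infty$,
\[
\sup_{\rho\in[0,1]}\ \sup_{f^\ast\in\mathcal S^\beta}\E\bigl[\pi_t\{f:\|f-f^\ast\|\ge M_t\phi_t\}\bigr]\xrightarrow{t\to\infty}0.
\]
In particular, the rate is (\ref{eq:rate_p}) with $p=2$ for fixed $\rho>0$, and with $p=p(H)$ for $\rho=0$.
\end{theorem}

\begin{proof}
In view of (\ref{eq:risk}) and Lemma \ref{lem:cov}, the main task is to bound the bias. Extend $m=A^{-1}f^\ast$ to an odd periodic function. It is affine within distance $a$ of $0$ and of $\pi$. Let $\kappa\in C_c^\infty(-a/2,a/2)$ be even, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+2$. For $j\ge0$ put
\[
k_j=2^jK,\qquad m_j=m\ast\bigl(k_j\kappa(k_j\cdot)\bigr),\qquad f_j=-m_j'',\qquad\Delta_j=m_{j+1}-m_j.
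\]
Convolution with $\kappa$ preserves affine functions. So on $\Omega$ the smooth function $\Delta_j$ is supported in $[a/2,\pi-a/2]$. The multiplier that maps $m$ to $\Delta_j$ is bounded at frequency $l$ by $C\min\{(l/k_j)^{\beta+2},k_j/l\}$. Hence
\begin{equation}\label{eq:LP}
k_j^{2-n}\|\partial_x^n\Delta_j\|\lesssim k_j^{-\beta},\qquad n=0,1,2,3.
\end{equation}

Define $\Delta_j^\sharp$ with $k=k_j$, and divide the line into intervals $S$ of length $1/k_j$. Bounding the supremum over these intervals by a sum gives
\[
\|\Delta_j^\sharp\|^2\lesssim k_j^{-1}\sum_S\sum_{n=0}^2k_j^{4-2n}\sup_S|\partial_x^n\Delta_j|^2\lesssim k_j^{-2\beta}.
\]
In the last step we used (\ref{eq:LP}) and $\sup_S|F|^2\le2k_j\int_S|F|^2+2k_j^{-1}\int_S|F'|^2$. Lemmas \ref{lem:local} and \ref{lem:hide} now yield
\[
\E\,\mathcal I_t(f_{j+1}-f_j)\lesssim\bigl(1+t/\varepsilon(k_j)\bigr)k_j^{-2\beta}\lesssim K^{2\alpha+1}k_j^{-2\beta}.
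\]
We sum over $j$ with the triangle inequality, and use the rapid decay of the Fourier transform of $\kappa$ for $f_0$. This gives
\begin{equation}\label{eq:approx}
\E\,\mathcal I_t(f^\ast-f_0)\lesssim K^{2\alpha+1-2\beta},\quad\|f^\ast-f_0\|\lesssim K^{-\beta},\quad\|f_0\|_{\alpha+1/2}^2\lesssim1+K^{2\alpha+1-2\beta}.
\end{equation}

Now write
\[
(I-\Sigma_t\mathcal I_t)f^\ast=\Sigma_t\Sigma_0^{-1}f_0-\Sigma_t\mathcal I_t(f^\ast-f_0)+(f^\ast-f_0).
\]
Both $\Sigma_0^{-1}$ and $\mathcal I_t$ are dominated by $\Sigma_t^{-1}$. Therefore
\[
\|(I-\Sigma_t\mathcal I_t)f^\ast\|^2\le3\|\Sigma_t\|\bigl(\|f_0\|^2_{\alpha+1/2}+\mathcal I_t(f^\ast-f_0)\bigr)+3\|f^\ast-f_0\|^2.
\]
By (\ref{eq:approx}), the expectation of (\ref{eq:risk}) over the event (\ref{eq:cov}) is at most $C(\delta_0)\phi_t^2$. By Markov's inequality, the quantity in the theorem is at most $\delta_0+C(\delta_0)/M_t^2$ for $t\ge t_0$. Since $\delta_0$ is arbitrary, the proof is complete.
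\end{proof}

\begin{remark}
For fixed $\rho>0$ the support condition can be dropped. Take $f_0=\Pi f^\ast$ and $h=0$. Then $\E\,Q_{[0,t]}(f^\ast-f_0)\le t\rho^{-1}K^{-4-2\beta}$, and (\ref{eq:approx}) holds with constants depending on $\rho$. A single sensor therefore attains the rate of \cite{RR20} on the full Sobolev ball.
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} allows $\rho$ to depend on $t$. For $H\ge1/2$, the stationary noise level $\rho k^4$ is of the correct order exactly when $\rho\gtrsim k^{-3/(2H)}$. For $1/2<H<3/4$ there is a third regime,
\[
\rho^{-2H(1-4H/3)}\le k\le\rho^{-2H/3},
\]
in which $\varepsilon_1$ dominates. There the degree of ill-posedness is one, as it would be for a noisy measurement of $\partial_xu$.
\end{remark}

\section{Optimality of the rates}\label{sec:opt}

We now allow arbitrary estimators and two classes of sensor strategies. A \emph{passive} strategy of order $H$ is a continuous path that is independent of $(w,v)$, has a law that does not depend on the drift, and satisfies (\ref{eq:modulus}) with $\omega(J)=\osc_Jz$. The path of Assumption \ref{ass} is an example. In a \emph{steered} strategy of order $H$, the position $z_s$ is a measurable function of the data up to time $s-s_0$, and $|z_s-z_r|\le L|s-r|^H$ whatever the data. The delay $s_0>0$ can be arbitrarily small. Its only role is to make the closed loop uniquely solvable, step by step. We write $\mathbb P_f$ for the law of $(y,z)$ on $[0,t]$ under the drift $f$.

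\begin{theorem}\label{thm:lower}
There are $c>0$ and $t_0$, depending only on $\beta,\gamma,H,a,L$, with the following property. For all $t\ge t_0$ and $\rho\in[0,1]$, every passive or steered strategy of order $H$ and every estimator $\hat f$ satisfy
\[
\sup_{f\in\mathcal S^\beta}\mathbb P_f\bigl\{\|\hat f-f\|\ge c\,K_t(\beta)^{-\beta}\bigr\}\ge1/8.
\]
\end{theorem}

\begin{proof}
Let $K=K_t(\beta)$ and $n=\lfloor(\pi-2a)K\rfloor$. With the bump function $\varphi$ from Section \ref{sec:hide}, put
\[
m_l(x)=c_1K^{-\beta-2}\varphi\bigl(K(x-a)-l\bigr),\qquad f_\theta=-\sum_{l=0}^{n-1}\theta_lm_l'',\qquad\theta\in\{0,1\}^n.
\]
The $m_l$ have disjoint supports in $[a,\pi-a]$. Interpolation between integer orders shows that $f_\theta\in\mathcal S^\beta$ for small $c_1$. With $k=K$ we have $m_l^\sharp(x)\lesssim c_1K^{-\beta}/(1+|K(x-a)-l|)$, and hence
\begin{equation}\label{eq:bumps}
\sup_x\sum_lm_l^\sharp(x)^2+\sum_l\|m_l''\|^2\lesssim c_1^2K^{-2\beta}.
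\end{equation}

Let $\theta^l$ be $\theta$ with entry $l$ flipped, and run the system with drift $f_\theta$. Apply Lemma \ref{lem:hide} to $m=A^{-1}(f_\theta-f_{\theta^l})=\pm m_l$, taking $\omega(J)=L|J|^H$ for a steered strategy. Let $\bar u$ and $\tilde h$ be the associated functions in (\ref{eq:htilde}), and set
\[
\dd w'=\dd w+\gamma^{-1/2}\mathcal L\tilde h\,\dd s,\qquad\dd v'=\dd v+\rho^{-1/2}(\bar u-\tilde h)(s,z_s)\,\dd s.
\]
If $\rho=0$, then $\bar u=\tilde h$ on the path, and we take $v'=v$. The solution of (\ref{eq:SHE}) with drift $f_{\theta^l}$ and noise $w'$ is $u-\bar u+\tilde h$. Together with $v'$ it produces the same data $y$, and hence the same path.

For a passive strategy the shifts are deterministic once we condition on the path. For a steered strategy they are adapted and have bounded norm in $\mathbb H$. In both cases Girsanov's theorem provides a measure under which $(w',v')$ is a standard noise, so that $(y,z)$ has law $\mathbb P_{f_{\theta^l}}$. The relative entropy of the original measure with respect to the new one is half the expected squared norm of the shift. Relative entropy does not increase under measurable maps. So Lemmas \ref{lem:local} and \ref{lem:hide} and (\ref{eq:bumps}) give
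\[
\sum_l{\rm KL}\bigl(\mathbb P_{f_\theta}\,|\,\mathbb P_{f_{\theta^l}}\bigr)\lesssim\sum_l\Bigl(\E\int(m_l^\sharp)^2\dd\nu+\|m_l''\|^2\Bigr)\lesssim c_1^2K^{-2\beta}\Bigl(\frac t{\varepsilon(K)}+1\Bigr)\lesssim c_1^2n.
\]

We finish with Assouad's argument \citep[Section 2.7]{Ts09}. For small $c_1$, Pinsker's inequality bounds the total variation distance between $\mathbb P_{f_\theta}$ and $\mathbb P_{f_{\theta^l}}$ by $1/2$ on average over $\theta$ and $l$. For uniformly distributed $\theta$, any estimator $\hat\theta$ thus has at least $n/4$ wrong entries in expectation. Consequently it has at least $n/8$ wrong entries with probability at least $1/8$. Let $f_{\hat\theta}$ be an element of the family closest to $\hat f$. On the event just described,
\[
2\|\hat f-f_\theta\|\ge\|f_{\hat\theta}-f_\theta\|\gtrsim K^{-\beta}.\qedhere
\]
\end{proof}

For $\alpha=\beta$, Theorems \ref{thm:upper} and \ref{thm:lower} match for every $H\in(0,1]$, uniformly in $\rho\in[0,1]$. This includes the logarithm at $H=3/4$. The case $H=1$ shows that no feedback rule of bounded speed improves on the rate obtained by sweeping back and forth at constant speed.

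\section{Conclusions}\label{sec:concl}

We have determined the minimax rate for estimating the drift in (\ref{eq:SHE}) from one moving sensor, and shown that a Gaussian prior of matching regularity attains it. The stationary picture of \cite{RR20} carries over as long as the measurement noise dominates at the cut-off frequency. Below that level the rate is set by the model error and the roughness of the path, through (\ref{eq:p}) and (\ref{eq:eps}). For small $\rho$ we have assumed that the drift vanishes near the boundary. The condition enters the contraction result only through the bias, and we do not know whether it can be removed for all $H$. We have also assumed that the sensor position is known exactly. Since the gain for $H\le3/4$ comes from fine oscillations of the path, it would be of interest to quantify the effect of positioning errors.

\section*{Appendix: Local affine approximation}

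Let $D=J\times S$ be a rectangle with $|J|=\tau$ and $\tau^{1/2}\le|S|\le3\lambda\tau^{1/2}$, and let $h,g_h\in L^2(D)$. Denote by $b_D$ the average of $\partial_xh$ over $D$. Let $\ell_D(x)$ be the affine function with slope $b_D$ that has the same average over $D$ as $h$. Then, with constants depending only on $\lambda$,
\begin{align}
\sup_D|h-\ell_D|^2&\lesssim\tau^{1/2}\int_Dg_h^2\,W,\label{eq:A1}\\
\int_J\sup_{x\in S}|\partial_xh-b_D|^2\dd s&\lesssim\tau^{1/2}\int_Dg_h^2.\label{eq:A2}
\end{align}
In (\ref{eq:A1}) one may take either $W=1$ or $W=(|x-\xi_s|/\tau^{1/2})^{1/8}$, for any continuous path $\xi$.

To prove this, use parabolic scaling and a bounded dilation in $x$ to reduce to the unit square. For $q>3/2$, the space with norm $\|h\|_{L^q}+\|g_h\|_{L^q}$ embeds into a H\"older space \citep[Chapter II, Lemma 3.3]{LSU68}, and hence compactly into the continuous functions. The function $g_h$ vanishes only if $h$ is an affine function of $x$, and $h\mapsto\ell_D$ is a bounded projection onto these functions. The usual compactness argument gives
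\[
\sup_D|h-\ell_D|\lesssim\|g_h\|_{L^q}.
\]
The case $q=2$ is (\ref{eq:A1}) with $W=1$. For the weighted version take $q=8/5$. H\"older's inequality gives
\[
\|g_h\|_{L^q}^2\le\Bigl(\int_Dg_h^2W\Bigr)\Bigl(\int_DW^{-4}\Bigr)^{1/4},
\]
and the integral of $|x-\xi_s|^{-1/2}$ over $D$ is bounded uniformly in $\xi$. Finally, for each fixed $s$, the mean value theorem yields
\[
\sup_S|\partial_x(h-\ell_D)|^2\lesssim\sup_S|h-\ell_D|^2+\int_S|\partial_x^2h|^2\dd x.
\]
Integration over $J$ and (\ref{eq:A1}) give (\ref{eq:A2}).

\end{document}
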